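# A Short Proof of the $\mathcal N$-inequality Theorem for the 2-class Single-group Classification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite set of points split into two classes, consider the convex hull of the incidence vectors of its linearly separable subsets. Corrêa, Blaum, Marenco, Koch, and Mydlarz associated an *$\mathcal N$-inequality* with each inseparable subset. They stated that it is valid for this polytope, and that it defines a facet under a connectivity hypothesis and an extension hypothesis. We give a short, self-contained proof under the same two hypotheses. The deletion sets defining the inequality are taken to be inclusion-minimal, as the examples of those authors require. If "minimum cardinality" in their definition is read literally, validity can fail, and our argument then gives the facet conclusion whenever the inequality is valid.

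*Keywords:* classification, integer programming, facets, independence systems

## 1 Introduction

Training samples from two categories often cannot be separated by a hyperplane until some of them are discarded. The *2-class single-group classification problem* asks to discard as few as possible. This work concerns the facets of the associated polytope.

Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ be the samples, and let $[m]=\{1,\dots,m\}$ be partitioned into classes $B$ and $R$. For $I\subseteq[m]$, write $\mathcal X_I=\{\mathbf x_i:i\in I\}$, and call $I$ *separable* if
$$\operatorname{conv}(\mathcal X_{I\cap B})\cap\operatorname{conv}(\mathcal X_{I\cap R})=\emptyset .$$
Subsets of separable sets are separable, and so is every set with at most one element. The problem is to find a largest separable set.

Bertsimas and Shioda [3] applied integer programming to a version with several groups per class. Corrêa, Delle Donne, and Marenco [6] studied its polytope and found, among others, the convex-inclusion and obstacle facets. For a single group per class, Corrêa, Blaum, Marenco, Koch, and Mydlarz [5] generalized both families to the $\mathcal N$-inequalities. Their main result [5, Theorem 2.2] asserts validity and gives sufficient conditions for a facet, and it appears there without proof. Araújo, Campêlo, Corrêa, and Labbé [2] carried out a polyhedral study of an analogous problem on graphs.

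The closest written proofs that we have examined are those for the two families in [6], which treat the larger multi-group polytope. They take an unknown equation satisfied by the face and determine its coefficients claim by claim, with three preparatory geometric lemmas in the obstacle case. Here we prove the whole theorem of [5] with no auxiliary lemma, no unknown coefficients, and no lifting theorem. Two observations keep the proof short. First, recording a solution by its symmetric difference with the inseparable set lets one formula handle all variables with a zero coefficient. Second, one identity, equation (3) below, handles each remaining variable, so different coefficient values never have to be compared.

The idea of propagating one-element exchanges along a connected graph is not ours. It goes back to Chvátal's theorem on critical edges [4], which Laurent [7] extended to independence systems and Sassano [8] adapted to set covering. Those criteria concern inequalities with 0/1 coefficients, and we do not invoke them. The inequality, the safe graph, and the two hypotheses all come from [5].

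Section 2 states and proves the theorem. Section 3 applies it to minimally inseparable sets, and Section 4 closes the paper.

## 2 The polytope and the $\mathcal N$-inequalities

Write $\chi^I\in\{0,1\}^m$ for the incidence vector of $I\subseteq[m]$, and put $e_i=\chi^{\{i\}}$. The polytope of the instance $\mathcal I=(\mathcal X_{[m]},B,R)$ is
$$P_{\mathcal I}=\operatorname{conv}\{\chi^I: I\text{ is separable}\}.$$
It contains $\mathbf 0,e_1,\dots,e_m$, so it has dimension $m$.

Fix $S\subseteq B$ and $T\subseteq R$ such that $U=S\cup T$ is not separable. An *$\mathcal N$-set* is an inclusion-minimal set $N\subseteq U$ such that $U\setminus N$ is separable (see Remark 2.3). Such sets exist, and none is empty. For $i\in U$, let $\nu_i$ be the least size of an $\mathcal N$-set containing $i$, with $\nu_i=\infty$ if there is none. With the convention $1/\infty=0$, the *$\mathcal N$-inequality* is
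$$\sum_{i\in U}\frac{1-z_i}{\nu_i}\ \ge\ 1. \tag{1}$$

Call an $\mathcal N$-set $N$ *balanced* if $\nu_k=|N|$ for all $k\in N$. This merely names a condition that occurs twice in [5]. Note that an $\mathcal N$-set of smallest size is balanced. The *safe graph* has vertex set $U$, and $jk$ is an edge if two balanced sets of equal size have symmetric difference $\{j,k\}$. For a positive integer $\nu$, let $G^\nu$ be its subgraph induced by $V^\nu=\{i\in U:\nu_i=\nu\}$.

**Theorem 2.1 (stated in [5]).** *The inequality* (1) *is valid for $P_{\mathcal I}$. It defines a facet of $P_{\mathcal I}$ provided that*

(i) *for each integer $\nu\ge2$ with $V^\nu\neq\emptyset$, the graph $G^\nu$ is connected and has more than one vertex, and*

(ii) *for each $i\in[m]\setminus U$, there is a balanced set $N$ such that $(U\setminus N)\cup\{i\}$ is separable.*

**Proof.** Call $D\subseteq[m]$ a *repair* if $U\triangle D$ is separable. Put $w_i=1/\nu_i$ for $i\in U$ and $w_i=0$ otherwise, and write $w(D)=\sum_{i\in D}w_i$. Replacing $z_i$ by $1-z_i$ for all $i\in U$ is an affine bijection. It maps $P_{\mathcal I}$ onto the convex hull of the incidence vectors of the repairs, and it turns (1) into $w(D)\ge1$.

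*Validity.* If $D$ is a repair, then $U\setminus D\subseteq U\triangle D$ is separable, so $D$ contains an $\mathcal N$-set $N$. Every $k\in N$ has $w_k\ge1/|N|$. Hence $w(D)\ge w(N)\ge1$.

*Facetness.* Let $L$ be the linear span of the vectors $\chi^D$, where $D$ ranges over the repairs with $w(D)=1$. These repairs include all balanced sets. It suffices to show that $e_i\in L$ for every $i\in[m]$. Indeed, the face then contains $m$ linearly independent points and lies in a hyperplane, so it has dimension $m-1$.

Suppose that $w_i=0$. There is a balanced set $N$ such that $N\cup\{i\}$ is a repair: use (ii) if $i\notin U$, and take any balanced set if $i\in U$. The elements of $N$ have positive weight, so $i\notin N$. Both repairs have weight $1$, whence
$$e_i=\chi^{N\cup\{i\}}-\chi^N\in L. \tag{2}$$

Suppose that $w_i=1/\nu>0$. If $\nu=1$, then $\{i\}$ is balanced and $e_i\in L$. Otherwise $G^\nu$ has an edge by (i), so there is a balanced set $N\subseteq V^\nu$ of size $\nu$. For each edge $jk$, the vector $e_j-e_k$ is the difference of the incidence vectors of two balanced sets, and thus lies in $L$. Summing along paths in the connected graph $G^\nu$ gives $e_i-e_k\in L$ for all $k\in N$. Therefore
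$$\nu\,e_i=\chi^N+\sum_{k\in N}(e_i-e_k)\in L. \tag{3}$$
This completes the proof. $\square$

**Example 2.2.** Let $\mathbf x_1,\dots,\mathbf x_5$ be the vertices of a regular pentagon in cyclic order, and let $\mathbf x_6$ be its center. Take $S=B=[5]$ and $T=R=\{6\}$. The $\mathcal N$-sets are $\{6\}$ and the five pairs of consecutive vertices, and all are balanced. The graph $G^2$ is the cycle formed by the five diagonals, and (ii) is vacuous. Hence $z_1+\dots+z_5+2z_6\le5$, the inequality of [5, Fig. 1(c)], defines a facet.

**Remark 2.3.** The definition of an $\mathcal N$-set in [5] says "minimum cardinality". Read literally, this would make all finite $\nu_i$ equal, which is incompatible with the two distinct coefficients in [5, Fig. 1(c)].

It would also make the validity statement false. On the real line, take $\mathcal X_S=\mathcal X_B=\{-2,-1,1,2\}$ and $\mathcal X_T=\mathcal X_R=\{0\}$. The only deletion set of minimum cardinality consists of the point $0$. Then (1) would forbid selecting that point, although selecting it alone is feasible.

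This is why we use inclusion-minimal sets. The facetness part of the proof applies word for word under the literal reading too. Under that reading, therefore, (i) and (ii) imply that (1) defines a facet whenever it is valid.

## 3 $S,T$-inequalities

Call $U$ *minimally inseparable* if it is not separable but all its proper subsets are. We show that the hypotheses of Theorem 2.1 then hold automatically. The resulting corollary is announced in [5], and it corresponds to the facets given by irreducible infeasible subsystems in the work of Amaldi, Pfetsch, and Trotter [1]. We include it to show how the earlier special cases follow.

**Corollary 3.1.** *If $U=S\cup T$ is minimally inseparable, then $\sum_{i\in U}z_i\le|U|-1$ defines a facet of $P_{\mathcal I}$.*

**Proof.** The $\mathcal N$-sets are the singletons of $U$. Hence (1) is the stated inequality and (i) is vacuous. It remains to check (ii).

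Put $v_j=(\mathbf x_j,1)$ for $j\in B$ and $v_j=-(\mathbf x_j,1)$ for $j\in R$. By the definition of the convex hull, a set $I$ is inseparable exactly when $\sum_{j\in I}\lambda_jv_j=\mathbf 0$ for some nonzero $\lambda\ge\mathbf 0$. Fix such a vector $\lambda$ for $U$. By minimality, all its entries are positive.

Suppose that (ii) fails for some $i\notin U$. For each $k\in U$, the set $U\setminus\{k\}$ is separable and becomes inseparable when $i$ is added. Thus
$$-v_i=\sum_{j\in U}\mu^k_jv_j\qquad\text{for some }\mu^k\ge\mathbf 0\text{ with }\mu^k_k=0 .$$
Fix $\ell\in U$. Since $v_i\ne\mathbf 0$, some $k\in U$ has $\mu^\ell_k>0$. The vector $\delta=\mu^\ell-\mu^k$ satisfies $\sum_{j\in U}\delta_jv_j=\mathbf 0$, with $\delta_k>0$ and $\delta_\ell\le0$.

Let $t=\min\{\lambda_j/\delta_j:\delta_j>0\}$. Then $\lambda-t\delta$ is a nonnegative linear dependence with a zero entry, and its $\ell$-th entry is positive. So a proper subset of $U$ is inseparable, a contradiction. $\square$

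In particular, let $S$ be minimal subject to $\operatorname{conv}(\mathcal X_S)\cap\operatorname{conv}(\mathcal X_T)\ne\emptyset$. Assume that $|T|=1$, or that $|T|=2$ and neither point of $\mathcal X_T$ lies in $\operatorname{conv}(\mathcal X_S)$. Then $S\cup T$ is minimally inseparable. Corollary 3.1 thus gives the single-group convex-inclusion and obstacle facets, as stated in [5, Theorem 2.1].

## 4 Concluding remarks

We have proved the theorem of [5] by showing, through (2) and (3), that the repairs of weight one span $\mathbb R^m$. The proof uses only that separability is inherited by subsets and holds for singletons. Theorem 2.1 is therefore true for every independence system on $[m]$ in which all singletons are independent.

Our comparison of proofs has a limitation. Since [5] prints no proof, we could compare ours only with the arguments for the related families in [6]. The study [2] may contain a counterpart of Theorem 2.1 for graphs. We have not examined its full text, and we do not claim that ours is the first proof.
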